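\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\inn}{\mathrm{inn}}
\newcommand{\iid}{\mathrm{iid}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Minimax deep regression from slowly mixing data under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We study nonparametric Huber and quantile regression from a stationary time series, with the error measured under a target distribution different from that of the training covariates. We determine the minimax risk over H\"older balls, up to logarithmic factors, for every rate of $\beta$-mixing and every modulus of absolute continuity between the two distributions. If the errors are innovations, the mixing coefficients are $O(k^{-b})$ and the density ratio has a bounded moment of order $\mu$, the risk is exactly of order $n^{-\min\{2s/(2s+d),\,(1-1/\mu)\,b/(b+1)\}}$. Thus a shift and a dependence that are each harmless can together change the exponent. With dependent errors and $b<1$, a third regime appears. Sparse deep neural networks attain these rates, up to logarithms, without knowledge of the smoothness, the density ratio or the mixing rate. Under the Bernstein-type condition of Kengne and Mossa Ockegna, the same method replaces the product of $2s/(2s+d)$ and $1-1/\mu$ in their exponent by the minimum. We also obtain the adaptive minimax rate, up to logarithms, when a labelled target trajectory is available.

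\section{Introduction}

Deep neural network (DNN) estimators reach nearly minimax rates in nonparametric regression, from independent data \cite{SH} and from rapidly mixing time series \cite{KFK}. These guarantees concern the distribution that generated the training covariates. Under covariate shift, the error is measured under another distribution, which may give a large weight to regions that the training trajectory seldom visits. Dependence matters most in these regions, since all the visits to a rare region may come in a few long spells. This paper determines how the two difficulties combine.

\medskip
We observe $Z_1,\dots,Z_n$ from a stationary process $Z_i=(X_i,Y_i)\in[0,1]^d\times\mathbb R$ such that
\begin{equation}\label{model}
Y_i=h_0(X_i)+\xi_i,\qquad i\in\mathbb Z .
\end{equation}
The source distribution is the law $P$ of $X_0$. The loss is $\|h-h_0\|_Q^2=\int(h-h_0)^2dQ$, where $Q$ is the target distribution. We write $r=dQ/dP$ and, when $r\in L_\mu(P)$ with $1<\mu\le\infty$, we set $\theta=1-1/\mu$.

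\medskip
For independent observations, importance weighting is analysed in \cite{MPW} for kernel methods, in \cite{Feng} for deep quantile regression, and in \cite{Xu} for networks trained on several sources with sub-Gaussian density ratios. For smoothness $s\le1$, minimax rates under other measures of the shift are given in \cite{PMW,Zam}, and \cite{Tro} extends the upper bounds of \cite{PMW} to Markov chains with a pseudo spectral gap. Without shift, \cite{DM} bounds empirical processes under polynomial mixing, and \cite{ZT} shows that martingale noise makes least squares rather insensitive to dependence.

The closest work is that of Kengne and Mossa Ockegna \cite{KM}. They assume a Bernstein-type inequality with an effective sample size $\varphi(n)$. For an $s$-H\"older function $h_0$, their sparse-penalized networks attain, up to logarithms, the rate
\begin{equation}\label{old}
\varphi(n)^{-\theta\cdot\frac{2s}{2s+d}} .
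\end{equation}
Their Theorem 3.1 gives this for the unweighted estimator when $\mu\in\{2,\infty\}$. Their Theorem 3.4 gives it for general $\mu$, with $r$ known and truncated at a level depending on $s$ and $\mu$. No lower bound reflecting the shift is proved there. Moreover, polynomial mixing can force $\varphi(n)=O(\log n)$ (see Section \ref{sec:ex}), and then \eqref{old} gives no polynomial rate.

\medskip
We improve on \cite{KM} in three directions.
\begin{enumerate}
\item[(i)] \textbf{Arbitrary mixing rates, with lower bounds.} We find the minimax risk, up to logarithms, for every $\beta$-mixing rate and every modulus of the shift (Theorem \ref{th:minimax}). For mixing coefficients $O(k^{-b})$ and innovation errors, it is of exact order
\begin{equation}\label{new}
n^{-\min\left\{\frac{2s}{2s+d},\ \theta\cdot\frac{b}{b+1}\right\}}
\end{equation}
for all $s,b>0$ and $\mu>1$. If the errors are dependent too, the exponent $2s/((1+1/b)s+d)$ enters the minimum (Theorem \ref{th:poly}). These are our main results.
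\item[(ii)] \textbf{Adaptation without weights.} DNN estimators attain these rates, up to logarithms, for all target distributions at once. They use neither $s$, $r$, $\mu$ nor the mixing coefficients (Theorems \ref{th:sp} and \ref{th:val}). Under the Bernstein-type condition, \eqref{old} improves to $\varphi(n)^{-\min\{2s/(2s+d),\,\theta\}}$ (Corollary \ref{cor}).
\item[(iii)] \textbf{Labelled target data.} We give the adaptive minimax rate, up to logarithms, when a target trajectory with its own mixing rate is also observed (Theorem \ref{th:tr}). This answers a question from \cite[Section 6]{KM}. All our DNN bounds also cover the composition classes proposed there.
\end{enumerate}

Our estimators differ from those of \cite{KM} and build on several known ideas. Comparing two predictors only where they disagree, in order to control the tail of the error, is due to Amortila, Cao and Krishnamurthy \cite{ACK}, who treat least squares with independent data. Selection by pairwise tests follows \cite{Bir,DL,BBS}, and our combination of accuracy levels is related to Lepski's method \cite{Lep}. The blocking argument follows \cite{DMR,Vie}. What we add is an effective sample size that depends on the mass of a region and on the accuracy sought there, together with a construction showing that it is the right one.

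\medskip
Section \ref{sec:frame} sets up the framework. Section \ref{sec:est} contains the estimators and their error bounds, and Section \ref{sec:minimax} the minimax rates. Examples are given in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}. The proofs are in Section \ref{sec:proofs}.

\section{Framework, assumptions and deep neural networks}\label{sec:frame}

\subsection{Notation}
We set $u\wedge v=\min(u,v)$ and $u\vee v=\max(u,v)$. For a function $\phi$ of one observation, $\E\phi$ is its stationary mean and $\E_n\phi$ its sample mean. The empirical measure of the covariates is $P_n$. For a stationary process $V$, $\beta_V(k)$ is the total variation distance (supremum over events) between the joint law of $((V_i)_{i\le0},(V_i)_{i\ge k})$ and the product of its two marginals.

A bound $F\ge1$ on $\|h_0\|_\infty$ is known. We denote by $\mathcal C^s(F)$ the $s$-H\"older ball of radius $F$ on $[0,1]^d$, as in \cite{SH}. The positive constants $c,C$ may change from line to line. They do not depend on the sample sizes, on $P$, on $Q$, or on the choice of $h_0$ in its class.

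\subsection{Huber and quantile regression under covariate shift}
The score is $\psi(u)=(-1)\vee((u/\tau)\wedge1)$ for Huber regression and $\psi(u)=\tau-\ind\{u\le0\}$ for quantile regression. In both cases $|\psi|\le1$. Put $\Psi(x,u)=\E[\psi(\xi_0+u)\mid X_0=x]$. The following is assumed throughout.
\begin{itemize}
\item[\textbf{(H0)}] There are $0<\kappa\le1\le\bar\kappa$ such that $u\Psi(x,u)\ge\kappa u^2$ and $|\Psi(x,u)|\le\bar\kappa|u|$ for all $x$ and all $|u|\le2F$.
\end{itemize}
The conditions of \cite{KM} imply (H0). For quantiles, $\Psi(x,u)$ is the increment of the conditional distribution function of $\xi_0$ between $-u$ and $0$, which their Assumption (A4) bounds from both sides. For Huber regression with symmetric errors, $\Psi(x,u)=\tau^{-1}\int_0^u\Pr(|\xi_0+v|\le\tau\mid X_0=x)\,dv$. Their choice of $\tau$ and Markov's inequality make the integrand at least $1/2$.

A \emph{modulus} is a concave nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(a)\ge a$ and $\omega(1\wedge ya)\le y\,\omega(a)$ for $y\ge1$. We consider the classes of targets
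\[
\cQ_\omega(P)=\{Q:\ Q(A)\le\omega(P(A))\text{ for all Borel }A\},\qquad
\cQ_{\mu,U}(P)=\{Q\ll P:\ \|r\|_{L_\mu(P)}\le U\},
\]
where $U>1$. By H\"older's inequality, $\cQ_{\mu,U}(P)\subset\cQ_\omega(P)$ for $\omega(a)=1\wedge Ua^\theta$. Neither $P$ nor $Q$ needs a Lebesgue density.

\subsection{Assumptions on the dependence}
An \emph{envelope} is a sequence $1=\beta_0\ge\beta_1\ge\cdots$ tending to zero. We use one of the following conditions at a time.
\begin{itemize}
\item[\textbf{(H1)}] (Bernstein-type inequality.) There are constants $C_0,c_1,c_2,n_0$ and integers $\varphi(n)\le n$ such that, for $n\ge n_0$, $\varepsilon>0$ and every bounded centred $\phi$,
\[
\Pr(\E_n\phi\ge\varepsilon)\le C_0\exp\Big(-\frac{\varphi(n)\varepsilon^2}{c_1\E\phi^2+c_2\varepsilon\|\phi\|_\infty}\Big).
\]
\item[\textbf{(H2)}] (Innovation errors.) The conditional law of $\xi_i$ given $X_i$ and $(Z_l)_{l<i}$ depends only on $X_i$, and $\beta_X(k)\le\beta_k$ for $k\ge1$.
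\item[\textbf{(H3)}] (Dependent errors.) $\beta_Z(k)\le\beta_k$ for $k\ge1$.
\end{itemize}
Condition (H1) is Assumption (A1) of \cite{KM}. The first part of (H2) holds for i.i.d.\ errors that are independent of the current and past covariates, as in an autoregression.

For $a,t\in(0,1]$, define
\begin{equation}\label{Lambda}
\Lambda(a,t)=\sum_{k\ge0}\Big(1\wedge\frac{\beta_k}{a}\Big)\ind\{\beta_k>at\}.
\end{equation}
The number $n/\Lambda(a,t)$ will act as the effective sample size for reaching accuracy $t$ on a region of $P$-mass $a$. For $x>0$, set
\begin{gather*}
a^{\dep}(t,x)=\inf\{a\in(0,1]:\ x\Lambda(a,t)\le at^2\}\qquad(\inf\emptyset=1),\\
a^{\iid}(t,x)=1\wedge(x/t^2),\qquad a^{\inn}(t,x)=a^{\iid}(t,x)\vee a^{\dep}(1,x).
\end{gather*}
Given a complexity exponent $\gamma>0$, our rates are expressed through
\begin{equation}\label{R}
\cR^\bullet(x)=\sum_{j\ge1}4^{-j}\,\omega\big(a^\bullet(2^{-j},2^{j\gamma}x)\big),\qquad\bullet\in\{\iid,\inn,\dep\}.
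\end{equation}
The function $\Lambda$ is nonincreasing in $a$, and $\Lambda(a,t)\ge1$ for $a<1$. Hence every $a\in(a^\dep(t,x),1)$ satisfies $x\Lambda(a,t)\le at^2$. Also, $a^\bullet$ is nondecreasing in $x$ and, for $y\ge1$,
\begin{equation}\label{scale}
a^\bullet\ge a^\iid,\qquad a^\bullet(t,yx)\le y\,a^\bullet(t,x),\qquad \cR^\bullet(yx)\le y\,\cR^\bullet(x),\qquad \cR^\bullet(x)\ge(1\wedge x)/4 .
\end{equation}

\subsection{Deep neural networks}
A network of depth $L\ge1$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$, where $\sigma$ is the coordinatewise ReLU and the $A_l$ are affine maps with coefficients in $[-1,1]$. Its size is $LS$, where $S\ge1$ bounds the number of nonzero coefficients.

Fix $A_0>0$. Let $\mathcal A_\gamma$ be the class of functions bounded by $F$ which, for every $t\in(0,1/2]$, are within $t/2$ in sup norm of a network of size at most $A_0t^{-\gamma}\log^2(1/t)$. By \cite[Theorem 5]{SH}, for $h_0\in\mathcal C^s(F)$, all large integers $M$ and all integers $l\ge1$, there is a network of depth $O(l)$ with $O(Ml)$ nonzero coefficients and uniform error $O(M2^{-l}+M^{-s/d})$. Thus $\mathcal C^s(F)\subset\mathcal A_{d/s}$ for a suitable $A_0$. Likewise, consider compositions $g_q\circ\cdots\circ g_0$ in which the components of $g_i$ are $s_i$-H\"older and depend on $d_i$ variables. The approximation in the proof of \cite[Theorem 1]{SH} places them in $\mathcal A_\gamma$ with $\gamma=\max_i d_i/(s_i\prod_{l>i}(s_l\wedge1))$.

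For an integer $N\ge d\vee4$, take the networks of size at most $N$ whose coefficients are multiples of $(N+1)^{-2(L+1)}$, and clip their output to $[-F,F]$. Call the resulting finite class $\cH$. Let $k(h)$ be the smallest size of such a representation of $h$, and let $\cH_k=\{h\in\cH:k(h)\le k\}$.

\begin{lemma}\label{lem:net}
We have $|\cH_k|\le(N+1)^{9k}$. Let $h_0\in\mathcal A_\gamma$, $N^{-1/2}/2\le t\le1/2$ and $k_t=\lceil A_0t^{-\gamma}\log^2N\rceil$. If $k_t\le N$, there is $g_t\in\cH_{k_t}$ with $\|g_t-h_0\|_\infty\le t$.
\end{lemma}

\section{Unweighted multiscale DNN estimators and $L_2(Q)$ error bounds}\label{sec:est}

For $t>0$ and functions $f,g$ bounded by $F$, define
\[
\phi_{t,f,g}(x,y)=\sgn\big(g(x)-f(x)\big)\,\ind\{|g(x)-f(x)|>4t\}\;\psi\Big(y-\frac{f(x)+g(x)}2\Big),\qquad T_t(f,g)=\E_n\phi_{t,f,g}.
\]
A large value of $T_t(f,g)$ is evidence for $g$ against $f$, and $T_t(g,f)=-T_t(f,g)$. The \emph{winner at level $t$} of a finite class $\cF$ is a minimizer over $f\in\cF$ of $\max_{g\in\cF}T_t(f,g)$. Ties are always broken by a fixed ordering.

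Let $J=\lceil\frac12\log_2N\rceil$. For each $j\in\{1,\dots,J\}$ we compute a pilot $\widehat f_j$ at level $t=2^{-j}$, in one of two ways.
\begin{itemize}
\item \textbf{Sparse-penalized pilot.} Given $\lambda>0$, take an $f\in\cH$ of smallest size $k(f)$ subject to
\begin{equation}\label{feas}
\max_{g\in\cH}\big\{T_t(f,g)-\lambda k(g)/t\big\}\le0 .
\end{equation}
If there is no such $f$, take $\widehat f_j=0$.
\item \textbf{Validated pilot.} Let $N=n$ and $n_1=\lfloor n/3\rfloor$. From the first $n_1$ observations, compute the winner at level $t$ of each $\cH_k$, $k\le n$. From the last $n_1$ observations, take the winner at level $5t$ among these $n$ functions.
\end{itemize}
The pilots are then combined. Put $u_j=25F2^{-j}$, $\widehat h^{(0)}=0$ and
\begin{equation}\label{clip}
\widehat h^{(j)}=\big(\widehat h^{(j-1)}-u_{j-1}\big)\vee\Big(\widehat f_j\wedge\big(\widehat h^{(j-1)}+u_{j-1}\big)\Big),\qquad j=1,\dots,J.
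\end{equation}
The estimator is $\widehat h^{(J)}$, denoted by $\widehat h_{\rm sp}$ or $\widehat h_{\rm val}$ according to the pilot. It is again computed by a ReLU network, since maxima and minima are. The second version has no penalty to calibrate.

\subsection{Preliminary results}
The first lemma reduces the target risk to the masses of the sets on which the pilots fail.

\begin{lemma}\label{lem:clip}
For any pilots, let $B_j=\{x:|\widehat f_j(x)-h_0(x)|>25\cdot2^{-j}\}$. For every $Q$,
\[
\|\widehat h^{(J)}-h_0\|_Q^2\le C\Big(\frac1N+\sum_{j=1}^J4^{-j}Q(B_j)\Big).
\]
\end{lemma}

The next lemma describes a single comparison.

\begin{lemma}\label{lem:test}
Let $f,g$ be bounded by $F$, $t>0$, $A=\{|f-g|>4t\}$ and $e=|g-h_0|$. For $x\in A$,
\begin{equation}\label{margin}
\E[\phi_{t,f,g}(Z_0)\mid X_0=x]\ge\tfrac{\kappa}{4}|f(x)-g(x)|-\bar\kappa\, e(x)\ind\{e(x)>t\}.
\end{equation}
If $\|g-h_0\|_\infty\le t\le1$, then for all $z>0$,
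\begin{align}
\Pr\{T_t(f,g)<\tfrac{\kappa t}2P(A)-z\}&\le Ce^{-c\varphi(n)tz}&&\text{under (H1), for }n\ge n_0,\label{dev1}\\
\Pr\{T_t(f,g)<\tfrac{\kappa t}2P_n(A)-z\}&\le e^{-\kappa ntz}&&\text{under (H2).}\label{dev2}
\end{align}
\end{lemma}

The mixing coefficients enter through the following maximal inequality, which does not require them to be summable.

\begin{lemma}\label{lem:max}
Let $V$ be a stationary process in a Euclidean space with $\beta_V(k)\le\beta_k$. Let $\mathcal G$ be a finite class of functions bounded by $1$, and $K\ge1\vee\log(2|\mathcal G|)$. Suppose that $a\in(0,1)$ and $t\in(0,1]$ satisfy
\begin{equation}\label{adm}
K\Lambda(a,t)\le nat^2 .
\end{equation}
Then $\beta_n\le at$ and, for every $\epsilon\in(0,1]$,
\[
\E\max_{\phi\in\mathcal G}\big\{\E\phi-\E_n\phi-\epsilon t\,\E|\phi|\big\}_+\le24\,at/\epsilon .
\]
\end{lemma}

Take $t=1$ and $\epsilon=1/2$. Under (H2), for a family $\mathcal B$ of sets and $K\ge1\vee\log(2|\mathcal B|)$, we get
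\begin{equation}\label{iso}
\E\max_{A\in\mathcal B}\{P(A)-2P_n(A)\}_+\le96\,a^\dep(1,K/n);
\end{equation}
this is trivial when $a^\dep(1,K/n)=1$. We also obtain an oracle inequality for the loss
\[
D_t(f)=\int|f-h_0|\,\ind\{|f-h_0|>t\}\,dP .
\]

\begin{proposition}\label{prop}
Let $\cF$ be a finite class of functions bounded by $F$, $K\ge1\vee\log(2|\cF|)$ and $t\in(0,1]$.
\begin{enumerate}
\item Assume (H3), and let $a\in(0,1)$ satisfy \eqref{adm}. For every $u\ge t$, the winner $\widehat f$ of $\cF$ at level $u$ satisfies
\[
\E D_{5u}(\widehat f)\le C\big(\min_{g\in\cF}D_u(g)+at\big).
\]
\item Assume (H2), and that $\|g-h_0\|_\infty\le t$ for some $g\in\cF$. The winner $\widehat f$ at level $t$ satisfies
\[
\E P(|\widehat f-h_0|>5t)\le Ca^\inn(t,K/n).
\]
\end{enumerate}
\end{proposition}

\subsection{Error bounds of the sparse-penalized and validated estimators}

\begin{theorem}\label{th:sp}
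Let $h_0\in\mathcal A_\gamma$, $\nu>3$ and $\lambda=(\log N)^{\nu-2}/N$. For $N$ large enough and every modulus $\omega$, the following hold.
\begin{enumerate}
\item Under (H1), with $N=\varphi(n)$,
\[
\E\sup_{Q\in\cQ_\omega(P)}\|\widehat h_{\rm sp}-h_0\|_Q^2\le C\,\cR^\iid\big((\log\varphi(n))^\nu/\varphi(n)\big).
\]
\item Under (H2) with any envelope, and with $N=n$,
\[
\E\sup_{Q\in\cQ_\omega(P)}\|\widehat h_{\rm sp}-h_0\|_Q^2\le C\,\cR^\inn\big((\log n)^\nu/n\big).
\]
\end{enumerate}
\end{theorem}

In part 2 the penalty is the one for independent data, however slowly the covariates mix. For dependent errors, validation takes the place of the penalty.

\begin{theorem}\label{th:val}
Let $h_0\in\mathcal A_\gamma$ and assume (H3) with any envelope. For $n\ge d\vee4$ and every modulus $\omega$,
\[
\E\sup_{Q\in\cQ_\omega(P)}\|\widehat h_{\rm val}-h_0\|_Q^2\le C\,\cR^\dep\big((\log n)^3/n\big).
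\]
\end{theorem}

In the setting of \cite{KM}, Theorem \ref{th:sp} reads as follows.

\begin{corollary}\label{cor}
Assume (H1) and $h_0\in\mathcal C^s(F)$. For $1<\mu\le\infty$ and $\varphi(n)$ large enough, the estimator of Theorem \ref{th:sp}, part 1, satisfies
\[
\E\sup_{Q\in\cQ_{\mu,U}(P)}\|\widehat h_{\rm sp}-h_0\|_Q^2\le C\Big(\frac{(\log\varphi(n))^\nu}{\varphi(n)}\Big)^{\min\{\frac{2s}{2s+d},\,\theta\}},
\]
with an extra factor $\log\varphi(n)$ if $\theta=2s/(2s+d)$.
\end{corollary}

This exponent is strictly larger than that of \eqref{old} for every finite $\mu$. The exponent without shift is reached as soon as $\mu\ge1+2s/d$, whereas \eqref{old} only approaches it as $\mu\to\infty$.

\section{Minimax rates and labelled target observations}\label{sec:minimax}

\subsection{Minimax rates}
In this subsection $\gamma=d/s$. Let $\zeta=0$ for Huber regression. For quantile regression, let $\zeta$ be such that $\mathcal N(\zeta,1)$ has $\tau$-quantile $0$. This Gaussian law satisfies (H0). For $\cQ=\cQ_\omega$ or $\cQ_{\mu,U}$, set
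\[
\fM_n^\inn(\cQ)=\inf_{\widehat h}\ \sup\ \E\|\widehat h-h_0\|_Q^2 .
\]
The supremum is over $h_0\in\mathcal C^s(F)$, over the processes \eqref{model} satisfying (H2) in which $\xi_0\sim\mathcal N(\zeta,1)$ is independent of $X_0$, and over $Q\in\cQ(P)$. Define $\fM_n^\dep(\cQ)$ in the same way with (H3). The lower bounds below hold even for estimators that know $P$ and $Q$. The upper bounds use no such knowledge and hold for all errors satisfying (H0).

\begin{theorem}\label{th:minimax}
For every envelope, every modulus $\omega$, every $n\ge4$ and $\bullet\in\{\inn,\dep\}$,
\[
c\,(\log n)^{-2}\,\cR^\bullet(1/n)\le\fM_n^\bullet(\cQ_\omega)\le C\,\cR^\bullet(1/n),
\]
where $c,C$ depend only on $s,d,F,\tau$.
\end{theorem}

By \eqref{scale}, $\widehat h_{\rm sp}$ and $\widehat h_{\rm val}$ are therefore minimax up to logarithms, under (H2) and (H3) respectively, simultaneously for all $s$, all envelopes and all moduli. For polynomial mixing, the gap in Theorem \ref{th:minimax} can be closed.

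\begin{theorem}\label{th:poly}
Let $\beta_k=1\wedge C_\beta(k+1)^{-b}$ with $C_\beta\ge1$ and $b>0$. Let $s>0$, $1<\mu\le\infty$, $U>1$, and put
\[
\eta=\Big(1-\frac1\mu\Big)\frac b{b+1},\qquad p=2\vee\Big(1+\frac1b\Big).
\]
\begin{enumerate}
\item With innovation errors, $\fM_n^\inn(\cQ_{\mu,U})\asymp n^{-\min\{\frac{2s}{2s+d},\,\eta\}}$.
\item With dependent errors, $\fM_n^\dep(\cQ_{\mu,U})\asymp n^{-\min\{\frac{2s}{ps+d},\,\eta\}}$ if $b\neq1$ and $\eta\ne2s/(ps+d)$. In the two boundary cases the lower bound remains valid, and the upper bound holds with an extra factor $\log^2n$.
\end{enumerate}
The estimators $\widehat h_{\rm sp}$ and $\widehat h_{\rm val}$ attain the respective rates up to a power of $\log n$.
\end{theorem}

These rates cannot be obtained by putting one effective sample size into the rate for independent data. Under (H2), that size would have to be $n$ for small $s$, and $n^{b/(b+1)}$ for large $s$ and finite $\mu$.

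\subsection{Labelled target observations}
Suppose that we also observe $m\ge1$ consecutive values of a second stationary process of the form \eqref{model}, with the same $h_0$ and with covariate law $Q\in\cQ_\omega(P)$. Both processes satisfy (H0) and (H2), with envelopes $\beta$ for the source and $\beta'$ for the target. Let $a_j=a^\inn(2^{-j},2^{j\gamma}/n)$, computed with $\beta$, and $a_j'=a^\inn(2^{-j},2^{j\gamma}/m)$, computed with $\beta'$. Set
\[
\cR_{n,m}=\sum_{j\ge1}4^{-j}\big(\omega(a_j)\wedge a'_j\big).
\]
Take $N=n+m$ and $\nu>3$. The pilot is now a smallest network satisfying \eqref{feas} on both samples, with $\lambda=(\log N)^{\nu-2}/n$ on the source and $\lambda=(\log N)^{\nu-2}/m$ on the target (and $0$ if there is none). Requiring a good fit on both samples is in the spirit of \cite{HK}. Let $\widehat h_{\rm tr}$ be the result of \eqref{clip}.

\begin{theorem}\label{th:tr}
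If $h_0\in\mathcal A_\gamma$ and $N$ is large enough, then
\[
\E\|\widehat h_{\rm tr}-h_0\|_Q^2\le C(\log N)^\nu\,\cR_{n,m}.
\]
Conversely, let $\gamma=d/s$. Every estimator has risk at least $c\,\cR_{n,m}/\log N$ for some $h_0\in\mathcal C^s(F)$ and some pair of independent processes as above with $\mathcal N(\zeta,1)$ errors.
\end{theorem}

\section{Applications and examples}\label{sec:ex}

\begin{enumerate}
\item \textbf{Covariates with heavy-tailed holding times.} Let $(V_l)$ be i.i.d.\ with law $P$. Independently, let $(H_l)$ be i.i.d.\ positive integers with $\Pr(H_l>k)=(k+1)^{-b-1}$ for $k\ge0$. Put $X_i=V_{l(i)}$, where $l(i)=\min\{l\le i:l+H_l>i\}$, and add independent i.i.d.\ errors. Resampling the variables of index $l\le0$ shows that
\[
\beta_X(k)\le2\sum_{i\ge k}(i+1)^{-b-1}\le2k^{-b}/b .
\]
So the upper bound \eqref{new} applies. On the other hand, $X_1=\dots=X_n=V_1$ with probability at least $n^{-b-1}\prod_{k\ge2}(1-k^{-b-1})$. Applying (H1) to the centred indicator of a set of mass in $(0,1)$ then forces $\varphi(n)=O(\log n)$.

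\item \textbf{Two effects that are harmless separately.} Take $s=d$, $\mu=4$ and $b=3$. With this shift and independent data, the exponent is the classical $2/3$. With this dependence and no shift, it is again $2/3$. With both, the minimax rate is $n^{-9/16}$.

\item \textbf{A small independent sample with a long dependent one.} Take $s=d$, $b=1$, $\omega(a)=1\wedge Ua$, and an i.i.d.\ target sample of size $m\asymp n^{3/4}$. Each sample alone gives the rate $n^{-1/2}$. Here $\Lambda(a,1)\asymp1/a$ for $a<1$, so the term $t=2^{-j}$ of $\cR_{n,m}$ is of order
\[
t^2\min\big\{1,\ (nt^3)^{-1}\vee(nt)^{-1/2},\ (mt^3)^{-1}\big\}.
\]
It is largest at $t\asymp n^{-1/10}$, and the two samples together give $n^{-13/20}$, up to logarithms. For independent data, gains of this kind can be caused by the shift \cite{Zam}. This one is caused by dependence alone.
\end{enumerate}

\begin{table}[h]
\centering
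\renewcommand{\arraystretch}{1.7}
\caption{Rates on $\mathcal C^s(F)$, up to logarithms, when $\|r\|_{L_\mu(P)}\le U$ and $\theta=1-1/\mu$.}
\smallskip
\begin{tabular}{|l|c|c|c|}\hline
Dependence & Rate in \cite{KM} & Rate obtained here & Estimator\\\hline
(H1) & $\varphi(n)^{-\theta\frac{2s}{2s+d}}$ & $\varphi(n)^{-\min\{\frac{2s}{2s+d},\,\theta\}}$ & $\widehat h_{\rm sp}$\\\hline
(H2), $\beta_k\asymp k^{-b}$ & no polynomial rate & $n^{-\min\{\frac{2s}{2s+d},\,\frac{\theta b}{b+1}\}}$ & $\widehat h_{\rm sp}$\\\hline
(H3), $\beta_k\asymp k^{-b}$ & no polynomial rate & $n^{-\min\{\frac{2s}{2s+d},\,\frac{2s}{(1+1/b)s+d},\,\frac{\theta b}{b+1}\}}$ & $\widehat h_{\rm val}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and outlook}\label{sec:concl}
Slow mixing reduces the information available on rare regions, and covariate shift increases the weight of these regions. The functional \eqref{R} combines the two effects. It gives the minimax risk up to logarithms, and unweighted sparse networks attain it adaptively. Several questions are not settled here.
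\begin{enumerate}
\item We treat strong mixing only through (H1). Our lower bounds apply to polynomial strong mixing, but the coupling in Lemma \ref{lem:max} needs $\beta$-mixing.
\item The estimators are defined by global optimization over ReLU networks, and we give no efficient algorithm. We also do not know whether the empirical risk minimizers of \cite{KM} attain the improved rates.
\item The logarithmic factors in the adaptive bounds have not been optimized, and the lower bounds are proved for H\"older balls only.
\end{enumerate}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:net}}
A hidden unit with no nonzero incoming coefficient outputs zero. A network with $S\le N$ can therefore be written with all hidden widths equal to $N$. It then has at most $(L+1)N(N+1)\le(N+1)^{L+2}$ coefficients, each with at most $(N+1)^{2L+3}$ possible values on the grid. For each $L\le k$, this gives at most $(N+1)^{(3L+5)\lfloor k/L\rfloor}\le(N+1)^{8k}$ networks. Summing over $L$ proves the first claim.

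Since $\log(1/t)\le\log N$, some network of size at most $k_t$ is within $t/2$ of $h_0$. Round its coefficients towards zero on the grid of step $\epsilon=(N+1)^{-2(L+1)}$. In both networks the outputs of layer $l$ are bounded by $(N+1)^l$. Their largest difference $e_l$ satisfies $e_0=0$ and $e_l\le Ne_{l-1}+\epsilon(N+1)^l$. Hence
\[
e_{L+1}\le\epsilon(L+1)(N+1)^{L+1}\le2(N+1)^{-2}\le t/2 .
\]
Clipping to $[-F,F]$ does not increase the distance to $h_0$. \qed

\subsection{Proof of Lemma \ref{lem:clip}}
Fix $x$ and omit it from the notation. Let $i\in\{0,\dots,J\}$ be the largest index such that $|\widehat f_j-h_0|\le u_j$ for all $1\le j\le i$. We claim that $|\widehat h^{(j)}-h_0|\le u_j$ for $j\le i$. This holds for $j=0$. If it holds for $j-1$, then \eqref{clip} projects $\widehat f_j$ on an interval containing $h_0$, which cannot increase its distance to $h_0$.

The later steps move the estimate by at most $\sum_{j\ge i}u_j=2u_i$, so $|\widehat h^{(J)}-h_0|\le3u_i$. If $i<J$, then $x\in B_{i+1}$ because $F\ge1$. Thus
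\[
(\widehat h^{(J)}-h_0)^2\le9u_J^2+9\sum_{j=1}^Ju_{j-1}^2\ind_{B_j}.
\]
Integrate with respect to $Q$ and use $4^{-J}\le1/N$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
At $x\in A$, put $\Delta=|g-f|$, $\varsigma=\sgn(g-f)$ and $u=h_0-(f+g)/2$. Then $|u|\le2F$ and $\varsigma u\ge\Delta/2-e$. By (H0), the left side of \eqref{margin} is
\[
\varsigma\Psi(x,u)\ge\min(\kappa\varsigma u,\ \bar\kappa\varsigma u).
\]
If $e\le t$, then $\varsigma u\ge\Delta/4$ and this is at least $\kappa\Delta/4$. In all cases it is at least $\kappa\Delta/2-\bar\kappa e$. This proves \eqref{margin}.

Now let $\|g-h_0\|_\infty\le t\le1$ and $\phi=\phi_{t,f,g}$. The conditional mean of $\phi$ is at least $\kappa t$ on $A$, and $\phi=0$ outside $A$. Under (H1), consider $\E\phi-\phi$, which is bounded by $2$ and has variance at most $P(A)$. Take $\varepsilon=\kappa tP(A)/2+z$. The event in \eqref{dev1} implies $\E\phi-\E_n\phi\ge\varepsilon$, and $c_1P(A)+2c_2\varepsilon\le C\varepsilon/t$. This gives \eqref{dev1}.

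Under (H2), put $v=\kappa t$. Since $|\phi|\le1$, Hoeffding's lemma gives, on $\{X_i\in A\}$,
\[
\E\big[\exp\{v(\tfrac v2\ind_A(X_i)-\phi(Z_i))\}\ \big|\ X_i,(Z_l)_{l<i}\big]\le\exp\{\tfrac{v^2}2-v^2+\tfrac{v^2}2\}=1 .
\]
On $\{X_i\notin A\}$ the left side equals $1$. Successive conditioning yields $\E\exp\{nv(\frac v2P_n(A)-T_t(f,g))\}\le1$, and Markov's inequality gives \eqref{dev2}. \qed

\subsection{Proof of Lemma \ref{lem:max}}
Write $\Lambda=\Lambda(a,t)$ and $q=\#\{k\ge0:\beta_k>at\}\ge1$, so that $\beta_q\le at$. Each of the $q$ nonzero terms of $\Lambda$ is at least $t$. Hence \eqref{adm} gives $Kq/n\le at$. In particular $q\le n$ and $\beta_n\le at$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last one possibly shorter. We use Berbee's coupling \cite{Ber} in its block form \cite{DMR,Vie}. It provides variables $V_1^*,\dots,V_n^*$ with three properties: each block has its original law; it differs from the original block with probability at most $\beta_q$; and the blocks of the same parity are independent. Let $\E_n^*$ be the corresponding sample mean. Then
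\begin{equation}\label{couple}
\E\max_{\phi\in\mathcal G}|\E_n\phi-\E_n^*\phi|\le\frac2n\sum_{i=1}^n\Pr(V_i\ne V_i^*)\le2at .
\end{equation}
Fix $\phi$ and let $\pi=\E|\phi|$. For $k\ge0$,
\[
|\mathrm{Cov}(\phi(V_0),\phi(V_k))|\le\pi\wedge2\beta_k\le2(\pi+a)(1\wedge\beta_k/a).
\]
So the sum of $\phi$ over a block of length $l\le q$ has variance at most $4l(\pi+a)\Lambda$. It differs from its mean by at most $2q$.

Bernstein's inequality states that a sum of independent centred variables bounded by $M$, with total variance at most $v$, exceeds $\sqrt{2vz}+Mz/3$ with probability at most $e^{-z}$. Apply it to each parity with $z=Ky$, $y\ge1$. With probability at least $1-2e^{-Ky}$,
\begin{align*}
\E\phi-\E_n^*\phi&\le2\sqrt{8(\pi+a)\Lambda Ky/n}+2qKy/n
\le2\sqrt{8(\pi+a)at^2y}+2aty\\
&\le\epsilon t(\pi+a)+8aty/\epsilon+2aty\le\epsilon t\pi+11\,aty/\epsilon .
\end{align*}
This holds for all $\phi\in\mathcal G$ outside an event of probability at most $e^{K(1-y)}\le e^{1-y}$. Integrating over $y$ bounds the expected maximum for $\E_n^*$ by $22at/\epsilon$. Adding \eqref{couple} completes the proof. \qed

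\subsection{Proof of Proposition \ref{prop}}
For any $g\in\cF$, the winner at level $u$ satisfies
\begin{equation}\label{win}
T_u(\widehat f,g)\le\max_{f\in\cF}T_u(\widehat f,f)\le\max_{f\in\cF}T_u(g,f)=\max_{f\in\cF}\{-T_u(f,g)\}.
\end{equation}

\emph{Part 1.} Let $g$ minimize $D_u$ over $\cF$. Put $\phi_f=\phi_{u,f,g}$ and $d_f=\int|f-g|\ind\{|f-g|>4u\}dP$, so that $d_f\ge4t\,\E|\phi_f|$. By \eqref{margin},
\[
\E\phi_f\ge\tfrac\kappa4d_f-\bar\kappa D_u(g)\ge\tfrac\kappa8d_f+\tfrac{\kappa t}2\E|\phi_f|-\bar\kappa D_u(g).
\]
Let $W=\max_f\{\E\phi_f-\E_n\phi_f-\frac{\kappa t}2\E|\phi_f|\}_+$. Lemma \ref{lem:max} gives $\E W\le48at/\kappa$. For all $f$ we have $T_u(f,g)\ge\frac\kappa8d_f-W-\bar\kappa D_u(g)$. Using this on both sides of \eqref{win},
\[
\tfrac\kappa8d_{\widehat f}\le2W+2\bar\kappa D_u(g).
\]
It remains to show that $D_{5u}(f)\le\frac54d_f+5D_u(g)$. Consider a point where $|f-h_0|>5u$, and let $\Delta=|f-g|$ and $e=|g-h_0|$, so that $\Delta+e>5u$. If $\Delta\ge4e$, then $\Delta>4u$ and $|f-h_0|\le5\Delta/4$. Otherwise $e>u$ and $|f-h_0|\le5e$.

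\emph{Part 2.} Let $A_f=\{|f-g|>4t\}$ and $W=\max_f\{\frac{\kappa t}2P_n(A_f)-T_t(f,g)\}_+$. By \eqref{dev2} and a union bound, $\E W\le(K+1)/(\kappa nt)$. By \eqref{win}, $\frac{\kappa t}2P_n(A_{\widehat f})\le2W$. Together with \eqref{iso}, this gives
\[
\E P(A_{\widehat f})\le CK/(nt^2)+96\,a^\dep(1,K/n).
\]
The left side is also at most $1$, and $\{|\widehat f-h_0|>5t\}\subset A_{\widehat f}$. \qed

\subsection{Proof of Theorem \ref{th:sp}}
We start with a reduction that will be used again. Suppose that, for some $x\ge1/N$,
\begin{equation}\label{goal}
\E P(B_j)\le C\,a^\bullet(2^{-j},2^{j\gamma}x),\qquad j=1,\dots,J .
\end{equation}
We have $Q(B_j)\le\omega(P(B_j))$ for all $Q\in\cQ_\omega(P)$, and $\E\omega(P(B_j))\le\omega(\E P(B_j))$ by concavity. Lemma \ref{lem:clip} and \eqref{scale} then give
\[
\E\sup_{Q\in\cQ_\omega(P)}\|\widehat h^{(J)}-h_0\|_Q^2\le C\cR^\bullet(x).
\]

We prove \eqref{goal} with $x=(\log N)^\nu/N$. Fix $j\le J$ and $t=2^{-j}$. If $k_t>N$, then $t^{-\gamma}x\ge c$, and \eqref{goal} follows from $a^\bullet\ge a^\iid$. Otherwise, take $g_t$ from Lemma \ref{lem:net} and put $A_f=\{|f-g_t|>4t\}$. Let $\pi_f=P(A_f)$ under (H1) and $\pi_f=P_n(A_f)$ under (H2). Consider the event
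\[
G=\big\{T_t(f,g_t)\ge\tfrac{\kappa t}2\pi_f-\lambda k(f)/t\ \text{ for all }f\in\cH\big\}.
\]
Since $\nu-2>1$, Lemmas \ref{lem:net} and \ref{lem:test} give, for large $N$,
\[
\Pr(G^c)\le C\sum_{k\ge1}(N+1)^{9k}\exp\{-ck(\log N)^{\nu-2}\}\le C/N .
\]
On $G$, the antisymmetry of $T_t$ shows that $g_t$ satisfies \eqref{feas}. So the pilot $\widehat f=\widehat f_j$ also satisfies \eqref{feas}, and $k(\widehat f)\le k_t$. Therefore, on $G$,
\begin{equation}\label{insample}
\tfrac{\kappa t}2\pi_{\widehat f}\le T_t(\widehat f,g_t)+\lambda k(\widehat f)/t\le2\lambda k_t/t,\qquad\text{so that}\quad\pi_{\widehat f}\le Ct^{-2-\gamma}x .
\end{equation}
As $B_j\subset A_{\widehat f}$, this proves \eqref{goal} under (H1).

Under (H2), apply \eqref{iso} to $\{A_f:f\in\cH_{k_t}\}$ with $K=10k_t\log(N+1)\le Ct^{-\gamma}\log^3N$. With \eqref{insample} and \eqref{scale}, we get
\begin{equation}\label{ongood}
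\E[P(B_j)\ind_G]\le C\,a^\inn\big(t,\ t^{-\gamma}(\log N)^\nu/n\big).
\end{equation}
Adding $\Pr(G^c)\le C/N$ gives \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{th:val}}
We prove \eqref{goal} with $\bullet=\dep$ and $x=(\log n)^3/n$. Fix $t=2^{-j}$. As above, we may assume $k_t\le n$. Let $K=10k_t\log(n+1)$, which exceeds both $\log(2|\cH_{k_t}|)$ and $\log(2n)$. By \eqref{scale}, it suffices to show that $\E P(B_j)\le Ca^\dep(t,K/n_1)$. This is trivial if $a^\dep(t,K/n_1)=1$. Otherwise take any $a\in(a^\dep(t,K/n_1),1)$. It satisfies \eqref{adm} with $n_1$ in place of $n$.

Let $\widetilde f$ be the winner of $\cH_{k_t}$ on the first subsample. Since $D_t(g_t)=0$, Proposition \ref{prop} with $u=t$ gives $\E D_{5t}(\widetilde f)\le Cat$. Suppose first that the two subsamples are independent. Conditionally on the first one, the same proposition applies to the $n$ candidates with $u=5t$. Hence
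\[
\E D_{25t}(\widehat f_j)\le C\big(\E D_{5t}(\widetilde f)+at\big)\le Cat .
\]
The true joint law of the two subsamples is within $\beta_{n_1}$ of the product law in total variation. Moreover $0\le D_{25t}\le2F$, and $\beta_{n_1}\le at$ by Lemma \ref{lem:max}. So $\E D_{25t}(\widehat f_j)\le Cat$ under the true law as well. Finally $P(B_j)\le D_{25t}(\widehat f_j)/(25t)$, and we let $a$ decrease to $a^\dep(t,K/n_1)$. \qed

\subsection{Proof of Corollary \ref{cor}}
Let $v,w>0$ and $0<x\le1/2$. Splitting the sum at $2^{-j}=x^{1/v}$ and summing two geometric series gives
\begin{equation}\label{sum}
\Sigma(x;v,w):=\sum_{j\ge1}4^{-j}\big(1\wedge(2^{jv}x)^w\big)\le
\begin{cases}Cx^{\min(2/v,\,w)}&\text{if }w\ne2/v,\\ Cx^{w}\log(1/x)&\text{if }w=2/v.\end{cases}
\end{equation}
For $\omega(a)=1\wedge Ua^\theta$ we have $\cR^\iid(x)\le U\Sigma(x;2+\gamma,\theta)$. Apply Theorem \ref{th:sp} with $\gamma=d/s$. \qed

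\subsection{Proof of Theorem \ref{th:minimax}}
\subsubsection*{1. Upper bound}
By the Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{VW}, $\mathcal C^s(F)$ contains a $t$-net $\cF_t$ for the sup norm with $\log(2|\cF_t|)\le Ct^{-\gamma}$. Let $N=n$, and take as pilot the winner of $\cF_t$ at level $t=2^{-j}$. Under (H2), part 2 of Proposition \ref{prop} gives \eqref{goal} with $x=1/n$. Under (H3), part 1 with $u=t$ gives it, since $\min_{g\in\cF_t}D_t(g)=0$ and $P(B_j)\le D_{5t}(\widehat f_j)/(25t)$; the case $a^\dep=1$ is again trivial. The reduction after \eqref{goal} concludes.

\subsubsection*{2. A family of processes}
Fix $t\in(0,1]$. Divide $[0,1]^d$ into $K=M^d\ge t^{-\gamma}$ equal cubes, where $M=\lceil t^{-1/s}\rceil$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[1/3,2/3]^d$ and to $0$ outside $[1/4,3/4]^d$. Let $\chi_l$ and $R_l$ be the rescaled copies of $\chi$ and of $[1/3,2/3]^d$ in the $l$-th cube. Put $R=\bigcup_{l=1}^KR_l$, and let $R_0$ be the set where all the $\chi_l$ vanish. For $\sigma\in\{-1,1\}^K$ and $a\in[0,1]$, define
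\[
h_\sigma=\delta\sum_{l=1}^K\sigma_l\chi_l,\quad \delta=c_0t,\qquad\qquad \Pi_a=a\,\mathrm{Unif}(R)+(1-a)\,\mathrm{Unif}(R_0).
\]
The H\"older norm of $h_\sigma$ is at most $C\delta M^s\le C2^sc_0$. We fix $c_0\le1/4$ so small that $h_\sigma\in\mathcal C^s(F)$. We also have
\begin{equation}\label{target}
\Pi_w\in\cQ_\omega(\Pi_a)\quad\text{whenever }a\le w\le\omega(a).
\end{equation}
Indeed, let a set $A$ fill fractions $u$ of $R$ and $v$ of $R_0$. If $u\le v$, then $\Pi_w(A)\le\Pi_a(A)$. If $u>v$, then $(\Pi_a(A),\Pi_w(A))=v(1,1)+(u-v)(a,w)+(1-u)(0,0)$, which lies below the graph of $\omega$ by concavity.

We write $H^2=1-\int\sqrt{dP_1\,dP_2}$ for the squared Hellinger distance, and call $1-H^2$ the affinity.

\begin{lemma}\label{lem:low}
Let $a\in(0,1/2]$ satisfy one of the following conditions.
\begin{itemize}
\item[(L0)] $nat^2\le t^{-\gamma}$.
\item[(L1)] For some integer $1\le q\le n$, we have $2a\le\beta_{q-1}$ and $na\le qt^{-\gamma}$.
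\item[(L2)] For some integer $1\le q\le n$ and some $\rho\in[at,a]$, we have $2\rho\le\beta_{q-1}$ and $na^2t^2\le q\rho\, t^{-\gamma}$.
\end{itemize}
Then for each $\sigma$ there is a stationary process \eqref{model} with $h_0=h_\sigma$, $X_0\sim\Pi_a$, and $\xi_0\sim\mathcal N(\zeta,1)$ independent of $X_0$. It satisfies (H2) in cases (L0) and (L1), and (H3) in case (L2). If $\sigma$ and $\sigma'$ differ in one coordinate, the two laws of $(Z_1,\dots,Z_n)$ have affinity at least $4^{-4}$.
\end{lemma}

\begin{proof}
Given $q$ and $\rho\le1/2$, define $\pi$ by $1-(1-\pi)^q=\rho$. Then $\pi\le\rho$ and $q\pi\le-\log(1-\rho)\le2\rho$. Take three independent i.i.d.\ sequences $(E_i)$, $(V_i)$, $(W_i)$, with $E_i$ Bernoulli of parameter $\pi$. Let $S_i=V_{i'}$, where $i'$ is the last index in $(i-q,i]$ with $E_{i'}=1$, and let $S_i=W_i$ if there is no such index.

The process $S$ is stationary. Its marginal law is the mixture of the laws of $V_0$ and $W_0$ with weights $\rho$ and $1-\rho$, and $\beta_S(k)=0$ for $k\ge q$. Replace all variables of index $\le0$ by independent copies. This gives a copy of $(S_i)_{i\ge1}$ that is independent of $(S_i)_{i\le0}$. It agrees with the original unless one of the two versions has $E_i=1$ for some $i\in(-q,0]$. Hence $\beta_S(k)\le2\rho$ for $k\ge1$. If $2\rho\le\beta_{q-1}$, it follows that $\beta_S(k)\le\beta_k$ for all $k\ge1$. Finally, $(S_1,\dots,S_n)$ is a fixed function of $n+q-1\le2n$ independent triples $(E_i,E_iV_i,W_i)$.

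\emph{Case (L1).} Take $\rho=a$, $V_i\sim\mathrm{Unif}(R)$, $W_i\sim\mathrm{Unif}(R_0)$ and $X=S$, with i.i.d.\ $\mathcal N(\zeta,1)$ errors independent of $X$. If $\sigma,\sigma'$ differ at $l$ only, the two samples coincide when no covariate falls in $R_l$. Since $\pi/K\le1/2$, this event has probability at least
\[
(1-\pi/K)^{2n}\ge4^{-2n\pi/K}\ge4^{-4na/(qK)}\ge4^{-4}.
\]
The affinity is at least one minus the total variation distance, hence at least $4^{-4}$.

\emph{Case (L2).} We put all the information about $\sigma$ into the repeated observations. The decomposition is like those used for contamination models, see \cite{CGR}. Let $p_\pm$ be the densities of $\mathcal N(\zeta\pm\delta,1)$, let $\Delta$ be their total variation distance, and put $\epsilon=\rho/a\in[t,1]$. Then $\Delta\le\delta\le\epsilon/2$. Define
\[
\bar p=\frac{p_+\wedge p_-}{1-\Delta},\qquad v_\pm=\frac{p_\pm-(1-\epsilon)\bar p}{\epsilon}\ \ge\ \frac{\epsilon-\Delta}{\epsilon(1-\Delta)}\,p_\pm\ \ge\ \frac{p_\pm}2 .
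\]
These are probability densities. Since $v_+-v_-=(p_+-p_-)/\epsilon$, we have $|\sqrt{v_+}-\sqrt{v_-}|\le\sqrt2\,\epsilon^{-1}|\sqrt{p_+}-\sqrt{p_-}|$. Therefore
\[
H^2(v_+,v_-)\le2\epsilon^{-2}(1-e^{-\delta^2/2})\le\delta^2/\epsilon^2 .
\]
Let $V_i$ be a pair $(X,Y)$ with $X\sim\mathrm{Unif}(R)$ and $Y\sim v_{\sigma_l}$ when $X\in R_l$. Let $W_i$ have the law
\[
\frac{a-\rho}{1-\rho}\,\mathrm{Unif}(R)\otimes\bar p+\frac{1-a}{1-\rho}\,\mathrm{Unif}(R_0)\otimes\mathcal N(\zeta,1),
\]
which does not depend on $\sigma$. Take $Z=S$. Since $\rho v_\pm+(a-\rho)\bar p=ap_\pm$, the marginal law of $Z_0$ is the required one. When one coordinate of $\sigma$ is flipped, the squared Hellinger distance between the laws of one triple is $(\pi/K)H^2(v_+,v_-)$. By subadditivity over independent variables and data processing, the two samples satisfy
\[
H^2\le2n\,\frac{\pi}K\,\frac{\delta^2}{\epsilon^2}\le\frac{4c_0^2\,na^2t^2}{q\rho K}\le\frac14 .
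\]

\emph{Case (L0).} This is (L2) with $q=1$ and $\rho=a$. The process is then i.i.d., so it satisfies (H2).
\end{proof}

We conclude by Assouad's argument. Suppose that the data laws for neighbouring $\sigma,\sigma'$ have affinity at least $\alpha_0$. By the Cauchy--Schwarz inequality, the minimum of their densities has integral at least $\alpha_0^2/2$. If they differ at $l$, then for any estimator and any $x\in R_l$,
\[
\E_\sigma(\widehat h(x)-h_\sigma(x))^2+\E_{\sigma'}(\widehat h(x)-h_{\sigma'}(x))^2\ge2\delta^2\cdot\alpha_0^2/2 .
\]
Averaging over $\sigma$ and integrating over $R$ gives, for every $w\in[0,1]$,
\begin{equation}\label{assouad}
\max_\sigma\E_\sigma\|\widehat h-h_\sigma\|^2_{\Pi_w}\ge\tfrac12\alpha_0^2c_0^2\,t^2w .
\end{equation}

\subsubsection*{3. Lower bound}
Fix $t=2^{-j}$ and $x=t^{-\gamma}/n$. We first exhibit a mass $a$ to which Lemma \ref{lem:low} applies.

\emph{Innovation errors.} We claim that every $a\in(0,a^\inn(t,x)/4]$ satisfies (L0) or (L1). If $a^\inn(t,x)=a^\iid(t,x)$, then (L0) holds. Otherwise let $a_0=a^\dep(1,x)/2\ge2a$. By the definition of $a^\dep$, we have $a_0<xq_0$, where $q_0=\Lambda(a_0,1)=\#\{k:\beta_k>a_0\}$. Then (L1) holds with $q=q_0\wedge n$.

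\emph{Dependent errors.} Let $a_0=a^\dep(t,x)/2$, $q_0=\#\{k:\beta_k>a_0t\}$, $\rho_q=a_0\wedge\beta_{q-1}$ and $\ell=1+\log n$. For $q\le q_0$ we have $\rho_q\in[a_0t,a_0]$. The inequality $x\Lambda(a_0,t)>a_0t^2$ reads
\[
na_0^2t^2<t^{-\gamma}\sum_{q=1}^{q_0}\rho_q .
\]
We claim that $na_0^2t^2\le\ell\,q\rho_q\,t^{-\gamma}$ for some $q\le q_0\wedge n$. If $q_0\le n$, this follows from $\sum_{q\le q_0}\rho_q\le\ell\max_{q\le q_0}q\rho_q$. If $q_0>n$, it holds for $q=n$, because $\rho_n\ge a_0t$. Hence $a=a_0/(2\ell)$ satisfies (L2) with $\rho=\rho_q/(2\ell)$.

In both cases Lemma \ref{lem:low} applies with some $a\ge a^\bullet(t,x)/(4\ell)$. Take $P=\Pi_a$ and $Q=\Pi_{\omega(a)}$. By \eqref{target} and \eqref{assouad},
\[
\fM_n^\bullet(\cQ_\omega)\ge c\,\ell^{-1}\,4^{-j}\omega\big(a^\bullet(2^{-j},2^{j\gamma}/n)\big)\qquad\text{for every }j\ge1 .
\]
The terms of $\cR^\bullet(1/n)$ with $j>\lceil\frac12\log_2n\rceil$ add up to at most $1/n$, which is at most four times the first term. So $\cR^\bullet(1/n)$ is at most $C\log n$ times its largest term, and the theorem follows. \qed

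\subsection{Proof of Theorem \ref{th:poly}}
\subsubsection*{1. Upper bounds}
Take $\omega(a)=1\wedge Ua^\theta$. Comparing \eqref{Lambda} with an integral gives
\[
\Lambda(a,t)\le(C_\beta/a)^{1/b}\Big(1+\int_1^{t^{-1/b}}y^{-b}dy\Big).
\]
For $t=1$ this yields $a^\dep(1,x)\le Cx^{b/(b+1)}$ for every $b>0$. With the notation of \eqref{sum},
\[
\cR^\inn(x)\le C\,\Sigma(x;2+\gamma,\theta)+C\,\Sigma(x;\gamma,\eta).
\]
The first sum carries a logarithm only if $2/(2+\gamma)=\theta$, and it is then $O(x^\eta)$ since $\eta<\theta$. The second carries one only if $\eta=2/\gamma$, and it is then $O(x^{2/(2+\gamma)})$. In all cases, $\cR^\inn(x)\le Cx^{\min\{2/(2+\gamma),\eta\}}$.

For $b\ne1$ we have $\Lambda(a,t)\le Ca^{-1/b}t^{2-p}$, so $a^\dep(t,x)\le C(xt^{-p})^{b/(b+1)}$. Hence $\cR^\dep(x)\le C\Sigma(x;p+\gamma,\eta)$, and \eqref{sum} applies. For $b=1$, the bound on $\Lambda$ has an extra factor $1+\log(1/t)$. It is $O(\log(1/x))$ for $t\ge\sqrt x$, and the levels $t<\sqrt x$ contribute only $O(x)$ to $\cR^\dep(x)$. This costs at most one more logarithm.

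The upper bounds now follow from Theorem \ref{th:minimax}. The claim on the two estimators follows from Theorems \ref{th:sp} and \ref{th:val} and from \eqref{scale}.

\subsubsection*{2. Lower bounds}
Given $a$, let $\epsilon=(1\wedge(U-1))a^\theta$ and $Q=(1-\epsilon)\Pi_a+\epsilon\Pi_1$. Then $Q=\Pi_w$ with $w\ge\epsilon$, and $\|dQ/d\Pi_a\|_{L_\mu(\Pi_a)}\le1+\epsilon a^{-\theta}\le U$. By \eqref{assouad}, each pair $(t,a)$ allowed in Lemma \ref{lem:low} gives the lower bound $ct^2a^\theta$. We use $\beta_{q-1}\ge q^{-b}$, and $\lfloor y\rfloor\ge y/2$ for $y\ge1$, with three choices.
\begin{itemize}
\item Take $t=n^{-1/(2+\gamma)}$, $a=\rho=1/2$ and $q=1$. Then (L0) and (L2) hold, which gives $cn^{-2/(2+\gamma)}$ in both models.
\item Take $t=1$, $a=\rho=\frac12n^{-b/(b+1)}$ and $q=\lfloor n^{1/(b+1)}\rfloor$. Then (L1) and (L2) hold, which gives $cn^{-\eta}$ in both models.
\item Take $t=n^{-1/(1+1/b+\gamma)}$, $a=1/2$, $\rho=t/2$ and $q=\lfloor t^{-1/b}\rfloor$. Then (L2) holds, which gives $cn^{-2/(1+1/b+\gamma)}$ for dependent errors.
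\end{itemize}
Since $\gamma=d/s$, these are the stated bounds. \qed

\subsection{Proof of Theorem \ref{th:tr}}
Fix $j\le J$ and $t=2^{-j}$. We show that
\begin{equation}\label{trgoal}
\E Q(B_j)\le C(\log N)^\nu\big(\omega(a_j)\wedge a_j'\big)+C/N .
\end{equation}
If $k_t>N$, the first term on the right is bounded below by a constant, and there is nothing to prove. Otherwise, let $G$ and $G'$ be the events from the proof of Theorem \ref{th:sp} for the source and target samples. By \eqref{dev2} and the choice of the two penalties, each fails with probability at most $C/N$.

On $G\cap G'$, the network $g_t$ satisfies both constraints. So the pilot satisfies both and lies in $\cH_{k_t}$. The argument leading to \eqref{ongood} therefore applies to each sample. With \eqref{scale}, it gives
\[
\E[P(B_j)\ind_{G\cap G'}]\le C(\log N)^\nu a_j,\qquad \E[Q(B_j)\ind_{G\cap G'}]\le C(\log N)^\nu a'_j .
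\]
By concavity, the first inequality implies $\E[Q(B_j)\ind_{G\cap G'}]\le C(\log N)^\nu\omega(a_j)$. This proves \eqref{trgoal}. The upper bound follows from Lemma \ref{lem:clip}, since the first term of $\cR_{n,m}$ is at least $1/(4N)$.

For the lower bound, fix $j\ge1$ and $t=2^{-j}$. Put $w=\omega(a_j/4)\wedge(a_j'/4)$ and $a=w\wedge(a_j/4)$. Then $a\le w\le\omega(a)$, so $\Pi_w\in\cQ_\omega(\Pi_a)$ by \eqref{target}. By part 3 of the proof of Theorem \ref{th:minimax}, $a$ satisfies (L0) or (L1) for $(n,\beta)$, and $w$ does so for $(m,\beta')$. Take the two processes of Lemma \ref{lem:low} independent, with the same $h_\sigma$. Affinities multiply, so \eqref{assouad} holds with $\alpha_0=4^{-8}$. The maximal risk is thus at least
\[
ct^2w\ge\tfrac c4\,4^{-j}\big(\omega(a_j)\wedge a'_j\big).
\]
As before, $\cR_{n,m}$ is at most $C\log N$ times its largest term. \qed

\begin{thebibliography}{99}
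\small
\bibitem{ACK} P.~Amortila, T.~Cao and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
\bibitem{BBS} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{Ber} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.
\bibitem{Bir} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{CGR} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{DM} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.
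\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio. Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 1995.
\bibitem{Feng} X.~Feng, X.~He, Y.~Jiao, L.~Kang and C.~Wang. Deep nonparametric quantile regression under covariate shift. \emph{J. Mach. Learn. Res.} 25(385), 2024.
\bibitem{HK} S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. \emph{NeurIPS}, 2019.
\bibitem{KM} W.~Kengne and E.~Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.
\bibitem{KFK} D.~Kurisu, R.~Fukami and Y.~Koike. Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31, 2025.
\bibitem{Lep} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
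\bibitem{MPW} C.~Ma, R.~Pathak and M.~Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.
\bibitem{PMW} R.~Pathak, C.~Ma and M.~Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. \emph{ICML}, 2022.
\bibitem{SH} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{Tro} L.~Trottner. Covariate shift in nonparametric regression with Markovian design. arXiv:2307.08517, 2023.
\bibitem{VW} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Vie} G.~Viennet. Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields} 107, 1997.
\bibitem{Xu} C.~Xu, H.~Xu, S.~Kumar and D.~Wang. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.
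\bibitem{Zam} P.~Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\bibitem{ZT} I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.
\end{thebibliography}
\end{document}
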